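# From Consensus Freezing to Isotropic Evolution Strategies: An Exponential Separation with Finitely Many Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fornasier, Huang, Klemenc and Malaspina connected consensus-based optimization to Evolution Strategies through the *Consensus Freezing* scheme. At low temperature and for large time steps, its mean-field dynamics is uniformly close to that of *Consensus Hopping*, also known as MPPI. We show that with finitely many particles the two methods can differ exponentially in cost.

Fix any number $N\ge2$ of particles and any positive, finite temperature, noise level and time step. In every sufficiently large dimension $d$ we construct an objective with two local minimizers that satisfies the standard assumptions. Started from its centered stationary Gaussian, Consensus Freezing reaches any prescribed relative accuracy with $O(d)$ evaluations, with probability close to one. Started at the origin, every single-parent Evolution Strategy with isotropic Gaussian sampling and monotone selection needs $e^{\Omega(d)}$ evaluations. This holds even if its temperature, population size and step size (at most $e^d$) are retuned before each generation with full knowledge of the objective. The cause is that Consensus Freezing can drift steadily *uphill* in a region where the gradient is almost constant.

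**Keywords:** global optimization, consensus-based optimization, MPPI, evolution strategies, lower bounds

**AMS subject classifications:** 65K10, 90C26, 90C56, 65C35, 68Q25

## 1. Introduction

Zero-order methods for global optimization are often compared through their mean-field limits, where randomness disappears and different algorithms turn out to be closely related. Their cost, however, is the number of evaluations made by finitely many particles. This paper gives an example in which the two comparisons disagree exponentially.

Consensus-based optimization (CBO) [2, 3] moves particles towards a Gibbs-weighted average of their positions. The Consensus Freezing scheme [1, Algorithm 6.1] is a version with constant noise:

$$X^j_{k+1}=\omega X^j_k+(1-\omega)\sum_{i=1}^Nw^i_kX^i_k+\sigma\sqrt{1-\omega^2}\,\xi^j_{k+1},\qquad w^i_k=\frac{e^{-\alpha f(X^i_k)}}{\sum_{j}e^{-\alpha f(X^j_k)}}.\tag{CF}$$

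The $\xi^j_k$ are independent standard Gaussian vectors in $\mathbb R^d$, and we always start from $X^j_0=\sigma\xi^j_0$. In the notation of [1], $\omega=e^{-s\lambda\Delta t}\in(0,1)$ and $\sigma^2=\delta^2/(2\lambda)$. The Euler–Maruyama discretization of $\delta$-CBO with $\lambda\Delta t<1$ is the same recursion with other values of $\omega$ and $\sigma$. Setting $\omega=0$ gives Consensus Hopping [5], or MPPI [4], which is an Evolution Strategy (ES).

The theory in [1] uses two assumptions.

- **A1.** The objective has a unique global minimizer $x^*$ and satisfies $|f(x)-f(y)|\le L(1+|x|+|y|)|x-y|$. For large $|x|$, the gap $f(x)-f(x^*)$ lies between two positive multiples of $|x|^2$.
- **A2.** On a ball around $x^*$, the gap is at least a positive multiple of a power of $|x-x^*|$. Outside that ball it is bounded away from zero.

For large $\alpha$, both mean-field schemes converge to the same Gaussian, centered near $x^*$. For Gaussian initial data of variance $\sigma^2$, they stay within $O(\omega)$ of each other at all iterations [1, Theorem 4.1].

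Several upper bounds for finitely many particles are now available. Haug [6] proves quantitative mean-field limits for these schemes. Bianchi, Dragomir and Priser [8] bound the long-time error of a clipped variant. Fiedler and Borghi [7] give sufficient sample sizes for MPPI, whose explicit form is exponential in $d$. Better dimension dependence is known for anisotropic noise and separable structure [9, 10]. In robotics, Sun et al. [11] report advantages of CBO over sampling methods, and point out that the latter discard the histories of their particles.

For isotropic direct search, lower bounds linear in $d$ are classical [12]. Exponential benefits of populations and of crossover are known for specially designed functions on the discrete cube [13, 14]. We know of no earlier superpolynomial separation in evaluation cost between a consensus-based method and optimally tuned MPPI.

### 1.1. Main challenges

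Can [1, Theorem 4.1] be extended to a comparison of costs? A weak form of this question asks whether every problem solved by (CF) can be solved by *some* tuning of Consensus Hopping with polynomial overhead.

A counterexample faces two difficulties. It must defeat all tunings, including annealing schedules and adaptive step sizes. Moreover, the two schemes use the same weights, which always favor better points, and CBO is commonly interpreted as a relaxation of gradient descent [5]. It is therefore not evident what (CF) can do that an ES cannot.

### 1.2. Solution

We answer the question negatively, for a class much larger than Consensus Hopping.

**Definition 1.1.** A *monotone selection rule* for $n$ offspring is a Borel map $W=(W_0,\dots,W_n):\mathbb R^n\to[0,1]^{n+1}$ with $\sum_jW_j=1$, such that $W_j(v)$ is nondecreasing in $v_i$ whenever $j\ne i$.

A *monotone isotropic strategy* starts at $m_0=0$. In generation $k$ it chooses $n\ge1$, a step size $h\in(0,e^d]$ and a monotone selection rule $W$. These may depend measurably on $f$, on the entire past and on auxiliary randomness. It then draws independent offspring $x_1,\dots,x_n\sim\mathcal N(m_k,h^2I_d)$ and sets

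$$m_{k+1}=w_0m_k+\sum_{i=1}^nw_ix_i,\qquad (w_0,\dots,w_n)=W(f(x_1),\dots,f(x_n)).$$

Monotonicity says that making one offspring worse does not reduce the weight of any other point. The class contains:

- MPPI at every temperature, including zero;
- recombination with nonnegative, nonincreasing rank weights;
- elitist $(1+n)$ strategies;
- simulated annealing with isotropic Gaussian proposals.

**Theorem 1.2.** *Fix $N\ge2$, $\alpha,\sigma\in(0,\infty)$, $\omega\in(0,1)$ and $\eta\in(0,1/2)$. There are $c,C>0$ such that, for all sufficiently large $d$, some $f:\mathbb R^d\to\mathbb R$ satisfies A1 and A2, has exactly two local minimizers, has $f(x^*)=-|x^*|<0$, and has the following properties.*

1. *With probability at least $1-\eta$, there is an iteration $k\le Cd$ at which every particle of (CF) satisfies*
$$|X^j_k-x^*|\le\eta|x^*|,\qquad f(X^j_k)\le(1-\eta)f(x^*).$$
2. *For every monotone isotropic strategy, with probability at least $1-e^{-cd}$, each of the first $\lfloor e^{cd}\rfloor$ offspring satisfies*
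$$|x-x^*|>\tfrac12|x^*|,\qquad f(x)\ge\eta f(x^*).$$

Thus the passage from any fixed $\omega>0$ to $\omega=0$ can cost an exponential factor. The order $e^{\Theta(d)}$ is optimal (Remark 4.4). The construction needs no fine tuning: $f$ is drawn from a distribution that depends on the parameters of (CF) only through one integer, which has to be large enough.

### 1.3. Methodological note

Here $N$ and $\alpha$ stay fixed as $d$ grows. There is no conflict with [1], where they are chosen large after $f$ is given. Part 1 concerns reaching a neighborhood of $x^*$, and we make no claim about later iterations. Part 2 does not cover covariance adaptation, negative weights, or other rules that violate Definition 1.1. Our constants are extremely large, and we draw no conclusion about dimensions of practical size.

### 1.4. Technical innovations and relevant advances

The objective is a gentle slope with rare radial ripples, and the global basin lies uphill. On the slope, a worse particle receives slightly less weight. In high dimension this leaves it slightly closer to the origin at the next step. When the swarm then lands on the rising flank of a ripple, the smaller radius decides the selection, and the swarm follows the particle that had been worse. An ES resamples all its points around one mean and keeps no such record.

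The effect of averaging on radii is related to Beyer's "genetic repair" [15]. Motion against an applied force is known in physics as absolute negative mobility [16].

The lower bound rests on an exponential inequality for all monotone selection rules (Lemma 4.1). It combines a nonlinear Gaussian change of variables, in the spirit of Ramer [17], with the link between order and $L^1$ contraction familiar from Crandall and Tartar [18]. We then use exponential drift analysis, as in Hajek [19]. All these steps are proved below.

## 2. Construction of the Objective

Let $e$ be the first basis vector, $t(x)=\langle x,e\rangle$ and $x^\perp=x-t(x)e$. Write $B_a$ for the closed ball of radius $a$ around the origin. Throughout, $\ell$ is a sufficiently large integer and $d\ge\exp(\ell)$. Set

$$\varepsilon=\ell^{-7},\qquad p=\ell^{-4},\qquad \rho=\ell^{-17}d,\qquad M=\rho^2/d=\ell^{-34}d,\qquad R=\ell^5d.$$

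Let $\psi$ be the continuous function supported on $[0,\ell^{-1}+\ell^{-3}]$ with slope $1/\varepsilon$ on $[0,\ell^{-1}]$ and slope $-\ell^9$ on the rest of its support. Its maximum is $\ell^6$.

The integers $i\le(M-2)\ell^3$ are called *sites*. Mark each site independently with probability $\ell^{-6}$, let $b_i\in\{0,1\}$ be its mark, and put

$$g(r)=\max_i b_i\,\psi(r-i\ell^{-3}),\qquad r\ge0.$$

The objective is $f=\min\{f_0,f_1\}$, where

$$
\begin{aligned}
f_0(x)&=\varepsilon t(x)+g\Big(\frac{|x|^2}{d}\Big)+\frac{(2|x|+t(x)-3\rho)_+^2}{18R},\\
f_1(x)&=-t(x)+2\Big(\frac{|x|^2}{R}-t(x)\Big)_++(\rho^2-|x|^2)_+.
\end{aligned}
$$

We use a starting zone, a descent region and a target:

$$\mathcal Z=\{|x|^2\le\rho^2-d\},\qquad \mathcal D=\{|x|^2\le R\,t(x)\},\qquad \mathcal T=\{\rho^2/2\le|x|^2\le4R\,t(x)\}.$$

**Lemma 2.1.** *The following hold for every choice of the marks.*

1. *The map $x\mapsto g(|x|^2/d)$ is $(2\varepsilon/\ell)$-Lipschitz. On $\mathcal Z$ we have $f(x)=\varepsilon t(x)+g(|x|^2/d)$.*
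2. *If $x\in\mathcal D$ and $|x|\ge\rho$, then $f(x)=-t(x)$.*
3. *Outside $\mathcal T$ we have $f=f_0\ge-\varepsilon R$ and $|x-Re|>R/2$.*
4. *The function $f$ satisfies A1 and A2 with $x^*=Re$ and $f(x^*)=-R$. It has exactly two local minimizers.*

*Proof.* (1) The function $g$ is $\ell^9$-Lipschitz and vanishes for $r\ge M-1$. This gives the constant $2\ell^9\rho/d=2\varepsilon/\ell$. On $\mathcal Z$ the last term of $f_0$ vanishes, and $f_1\ge d-\rho>\varepsilon\rho+\ell^6\ge f_0$.

(2) At such points $f_1=-t\le0\le f_0$.

(3) Suppose $f_1(x)<f_0(x)$. Then $x\notin\mathcal Z$, so $|x|^2\ge\rho^2/2$. The last two terms of $f_0$ are then each at most $|x|^2/(2R)$. Hence $-3t+2|x|^2/R<\varepsilon t+|x|^2/R$, which gives $x\in\mathcal T$. Next,

$$f_0(x)\ge-\varepsilon|x|+\frac{(|x|-3\rho)_+^2}{18R}\ge-3\varepsilon\rho-\tfrac92\varepsilon^2R\ge-\varepsilon R.$$

Finally, $|x-Re|\le R/2$ implies $R^2/4\le|x|^2\le2Rt(x)$, and so $x\in\mathcal T$.

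(4) Since $2a_+\ge a$, we have $f_1(x)\ge-R+|x-Re|^2/R$, with equality at $Re$. Together with $f_0\ge-\varepsilon R$, this identifies $x^*$ and proves A2. Both $f_0$ and $f_1$ satisfy the Lipschitz and growth bounds of A1, and so does their minimum.

A local minimizer of $f$ is a local minimizer of $f_0$ or of $f_1$. On spheres around the origin, $f_1$ strictly decreases with $t$, so its local minimizers lie on the nonnegative half-axis. There the only one is $Re$.

For $|x|<\rho$, the function $f_0$ strictly increases along $e$. Near any other point it agrees with the convex function obtained by deleting $g$. That function has the unique minimizer $-(3\rho+9\varepsilon R)e$, which lies outside the closed set $\mathcal T$. ∎

## 3. The Consensus Freezing Scheme

In this section $c$, $C$ and implied constants depend only on $N,\alpha,\sigma,\omega$, and $\ell$ is large in terms of these parameters. Probabilities refer to the marks and the noise, which are independent. The symbol $o(1)$ refers to $\ell\to\infty$, uniformly in $d\ge\exp(\ell)$. Set $\theta=1-\omega$ and $K=\ell^6d$.

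As in the proof of [1, Lemma 6.4], we split off a common translation. We have $X^j_k=Z_k+Y^j_k$, where $Z_0=0$ and

$$Y^j_{k+1}=\omega Y^j_k+\sigma\sqrt{1-\omega^2}\,\xi^j_{k+1},\qquad Z_{k+1}=Z_k+\theta\sum_jw^j_kY^j_k.\tag{3.1}$$

The $Y^j$ are independent stationary Gaussian sequences. Let $T_k=(t(Y^j_k))_j\in\mathbb R^N$, extended to a stationary sequence indexed by $\mathbb Z$.

Let $S(v)_j=e^{v_j}/\sum_ie^{v_i}$. The map $S$ is Lipschitz and is unchanged when a constant is added to all coordinates. Define

$$\bar T_k=\frac1N\sum_jT^j_k,\qquad U_k=\sum_{l=1}^{\ell}\omega^lT_{k-l},\qquad \kappa=\frac{2\sigma^2\theta\alpha^2}{N},$$

$$G_k=\langle S(\kappa U_k),T_k\rangle-\bar T_k,\qquad H_k=\langle S(\alpha T_k),T_k\rangle.$$

The next lemma collects routine Gaussian estimates. Its proof is in the Appendix.

**Lemma 3.1.** *We have $\mathbb EG_0\ge c$ and $\mathbb EH_0\ge c$. There is an event $\Omega_0$ of probability $1-o(1)$, depending only on the Gaussian variables, on which the following hold for all $0\le k\le K$, all $i\ne j$ and all integer intervals $I\subset[0,K]$.*

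1. *The numbers $|Y^j_k|^2/d$, $|Y^i_k-Y^j_k|^2/d$ and $|\xi^j_k|^2/d$ are within $d^{-1/3}$ of $\sigma^2$, $2\sigma^2$ and $1$, respectively. Also $\|T_k\|_\infty\le\log d$.*
2. *For $F\in\{\bar T,G,H\}$, we have $|\sum_{k\in I}(F_k-\mathbb EF_0)|\le d^{0.9}$.*
3. *We have $|\sum_{k\in I}\sum_jS(\alpha T_k)_j(Y^j_k)^\perp|^2\le Cd|I|$.*

In particular, on $\Omega_0$, particle positions at equal or consecutive times differ by at most $C\sqrt d$.

### 3.1. The radii of the particles

Put $r^j_k=|X^j_k|^2/d$ and $r_k=(r^j_k)_j$. Define the remainders $E^j_k$ by

$$r^j_{k+1}=\omega r^j_k+\theta\langle w_k,r_k\rangle+\sigma^2\big(2\omega\theta w^j_k+\theta^2|w_k|^2\big)+E^j_k.\tag{3.2}$$

With $c_0=\sigma^2\theta^2/N$, this gives

$$\min r_{k+1}\ge\min r_k+c_0-\|E_k\|_\infty,\qquad \max r_{k+1}\le\max r_k+\sigma^2+\|E_k\|_\infty,\tag{3.3}$$

$$r^j_{k+1}-r^i_{k+1}=\omega(r^j_k-r^i_k)+2\sigma^2\omega\theta(w^j_k-w^i_k)+E^j_k-E^i_k.\tag{3.4}$$

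When the remainders are small, the radii grow steadily and their differences record past weights.

**Lemma 3.2.** *There are nonnegative i.i.d. variables $\zeta_k$ such that, for every integer interval $I$ and every $u\ge0$,*

$$\mathbb P\Big(\sum_{k\in I}\zeta_k>C|I|+u\Big)\le e^{-u}.\tag{3.5}$$

*On $\Omega_0$, if $k<K$ and all $X^j_k\in B_{2\rho}$, then $\|E_k\|_\infty\le C\ell^{-17}\zeta_k$.*

*Proof.* Fix $j$. Put $a_i=\omega\mathbf 1_{i=j}+\theta w^i_k$ and $\tilde X^j_k=\sum_ia_iX^i_k$. Since $\sum_ia_i=1$, on $\Omega_0$ we have

$$\frac{|\tilde X^j_k|^2}{d}=\sum_ia_ir^i_k-\frac1{2d}\sum_{i,i'}a_ia_{i'}|Y^i_k-Y^{i'}_k|^2=\sum_ia_ir^i_k-\sigma^2(1-|a|^2)+O(d^{-1/3}).$$

Now $|a|^2=\omega^2+2\omega\theta w^j_k+\theta^2|w_k|^2$. Adding the noise and comparing with (3.2) gives

$$E^j_k=\frac{2\sigma\sqrt{1-\omega^2}}{d}\langle\tilde X^j_k,\xi^j_{k+1}\rangle+O(d^{-1/3}).$$

Let $\zeta_k=1+\max_j|\langle\tilde X^j_k/|\tilde X^j_k|,\xi^j_{k+1}\rangle|$, using the direction $e$ if $\tilde X^j_k=0$. The bound on $E_k$ follows from $\rho/d=\ell^{-17}$. The directions are determined by the marks and the earlier noise, so all these inner products are independent standard normal variables. Chernoff's bound gives (3.5). ∎

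Let

$$\tau=\min\{k:\max r_k\ge M-2\},\qquad \tau'=\tau+\lceil d^{2/3}\rceil,\qquad K_1=\lceil3M/c_0\rceil.$$

Before time $\tau$ all particles lie in $\mathcal Z$.

**Lemma 3.3.** *With probability $1-o(1)$, we have $cM\le\tau\le K_1$, all $X^j_{\tau'}$ lie in $B_{2\rho}$, and $|X^j_k|\ge\rho$ for all $j$ and all $\tau'\le k\le K$.*

*Proof.* Work on $\Omega_0$, and apply (3.5) with $u=5\log d$ to all intervals in $[0,K]$. By (3.3), the following holds with probability $1-o(1)$. Whenever all particles lie in $B_{2\rho}$ at times $m,\dots,k-1$, with $k\le K$,

$$\min r_k\ge\min r_m+\tfrac{c_0}2(k-m)-\log d,\qquad \max r_k\le\max r_m+2\sigma^2(k-m)+\log d.\tag{3.6}$$

Taking $m=0$ gives both bounds on $\tau$. Positions at times $\tau-1$ and $\tau$ differ by $O(\sqrt d)$, so $r^j_\tau=M+O(\sqrt d)$ for all $j$. Induction with the second inequality in (3.6) keeps the particles in $B_{2\rho}$ through time $\tau'$.

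Now let $k\ge\tau'$. If the particles lie in $B_{2\rho}$ at times $\tau,\dots,k-1$, then (3.6) with $m=\tau$ gives $\min r_k\ge M$. Otherwise, let $m-1$ be the last of these times at which some particle is outside $B_{2\rho}$. Then $\min r_m\ge3M$, and (3.6) again gives $\min r_k\ge M$. ∎

### 3.2. Uphill drift

Put $D_k=\langle w_k,T_k\rangle-\bar T_k$. By (3.1),

$$t(Z_k)=\theta\sum_{m<k}(\bar T_m+D_m).\tag{3.7}$$

We show that $D_k$ behaves on average like $pG_k$.

A site $i$ is *probed* at time $k$ if some $r^j_k-i\ell^{-3}$ lies in the support of $\psi$. At most $N(\ell^2+2)$ sites are probed at each time. There is a *hit* if a probed site is marked.

Let $\mathcal G_k$ be generated by all Gaussian variables and by the sites probed before time $k$, together with their marks. The positions up to time $k$ are $\mathcal G_k$-measurable, and $w_k$ is $\mathcal G_{k+1}$-measurable. Given $\mathcal G_k$, the marks of the sites not yet probed are independent and have their original law.

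Call $k\le K_1$ *good* if $\Omega_0$ holds, $3\ell\le k<\tau$, and

$$\|T_m\|_\infty\le\ell\quad(k-3\ell\le m\le k),\qquad \sum_{m=k-l}^{k-1}\|E_m\|_\infty\le\ell^{-15}\,l\quad(1\le l\le k).\tag{3.8}$$

Call $k$ *regular* if it is good and there is no hit in $[k-2\ell,k-1]$. Both events belong to $\mathcal G_k$. Gaussian tails and (3.5), summed over $l$, give

$$\mathbb P(\Omega_0,\ k<\tau,\ k\text{ not good})\le Ce^{-c\ell^2}\qquad(3\ell\le k\le K_1).\tag{3.9}$$

**Lemma 3.4.** *There is a constant $C_1$ such that the following hold whenever $k$ is good.*

1. *For $k-3\ell\le m<k$, we have $\min r_{m+1}\ge\min r_m+c_0/2$.*
2. *A site probed at a time $m'\in[k-3\ell,k]$ was not probed before $m'-C_1$.*
3. *If $m\in[k-2\ell,k]$ and there is no hit in $[m-\ell,m-1]$, then*
$$r^j_m-r^i_m=-\frac{\kappa\varepsilon}{\alpha}(U^j_m-U^i_m)+O(\ell^{-12}).\tag{3.10}$$
*In particular, $\max r_m-\min r_m\le\ell^{-3}$.*

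*Proof.* Condition (3.8) gives $\|E_m\|_\infty\le\ell^{-15}(k-m)$. With (3.3), this proves (1).

Iterating (3.4) from time zero yields $\max r_m-\min r_m\le C+C\ell^{-15}(k-m)$ for all $m\le k$. Hence, for $m<m'$,

$$\min r_{m'}-\max r_m\ge c_0(m'-m)-C-C\ell^{-15}(k-m)\ge\tfrac{c_0}2(m'-m)-C.$$

The support of $\psi$ has length less than $2/\ell$, so (2) follows.

At a time $q\in[m-\ell,m-1]$ without a hit, Lemma 2.1(1) gives $w_q=S(-\alpha\varepsilon T_q)$. By Taylor expansion,

$$w^j_q-w^i_q=-\frac{\alpha\varepsilon}{N}(T^j_q-T^i_q)+O(\varepsilon^2\ell^2).$$

Insert this into (3.4) and iterate from $m-\ell$ to $m$. The initial difference contributes $O(\omega^\ell)$, and the remainders $E_q$ contribute $O(\ell^{-14})$. This proves (3.10), whose right-hand side is $O(\ell^{-6})$. ∎

**Lemma 3.5.** *Let $k\le K_1$. On the event that $k$ is regular,*

$$\mathbb E[D_k\mid\mathcal G_k]=pG_k+O(p/\ell).$$

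*Moreover, $\mathbb E\big[|D_k|+p|G_k|\,;\ k\text{ good but not regular}\big]\le Cp/\ell$.*

*Proof.* At a good time, $|D_k|,|G_k|\le2\ell$. If there is no hit at that time, then $|D_k|\le C\varepsilon\ell^2=Cp/\ell$.

**Step 1: regular times.** By Lemma 3.4(1) and (3), for $m\in[k-\ell,k-1]$,

$$\min r_k-\max r_m\ge c_0/2-\ell^{-3}>2/\ell.$$

Together with Lemma 3.4(2), this shows that no site probed at time $k$ was probed earlier.

The radii at time $k$ differ by at most $\ell^{-3}$. Thus at most $\ell^2+3$ sites are probed. For at least $\ell^2-1$ of them, all the numbers $r^j_k-i\ell^{-3}$ lie in the rising interval $[0,\ell^{-1}]$.

Call a hit *clean* if exactly one probed site is marked and it is one of these. Given $\mathcal G_k$, a clean hit has probability $p(1+O(\ell^{-2}))$. All other hits together have probability $O(p\ell^{-2})$.

At a clean hit, (3.10) gives

$$-\alpha\big(f(X^j_k)-f(X^i_k)\big)=-\alpha\varepsilon(T^j_k-T^i_k)-\frac\alpha\varepsilon(r^j_k-r^i_k)=\kappa(U^j_k-U^i_k)+O(\ell^{-5}).$$

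Hence $w_k=S(\kappa U_k)+O(\ell^{-5})$ and $D_k=G_k+O(\ell^{-4})$. Adding the contributions of a clean hit, another hit and no hit proves the first claim.

**Step 2: good times that are not regular.** Let $J$ count the marked sites first probed during $[k-3\ell,k]$. At most $C\ell^3$ sites are first probed in this window. Revealing their marks one at a time shows that

$$\mathbb P(J\ge1)\le C\ell^{-3},\qquad \mathbb P(J\ge2)\le C\ell^{-6}.$$

By Lemma 3.4(2), every hit in $[k-2\ell,k]$ is caused by a site counted by $J$. In particular, $J\ge1$ when $k$ is good but not regular.

We claim that $J\ge2$ if there is also a hit at time $k$. Otherwise a single site $i$ causes all hits in $[k-2\ell,k]$. Let $m$ be the time at which it is first probed. Then $m\ge k-C_1$, and $m<k$ because $k$ is not regular. There is no hit in $[m-\ell,m-1]$, so Lemma 3.4(3) gives $\min r_m\ge(i-1)\ell^{-3}$. By Lemma 3.4(1),

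$$\min r_k-i\ell^{-3}\ge c_0/2-\ell^{-3}>2/\ell.$$

So $i$ is not probed at time $k$, a contradiction.

The expectation in the second claim is therefore at most

$$2\ell\,\mathbb P(J\ge2)+Cp/\ell+2\ell p\,\mathbb P(J\ge1)\le Cp/\ell.\qquad∎$$

**Theorem 3.6.** *With probability $1-o(1)$, we have $t(Z_\tau)\ge cpM=c\ell^{-38}d$.*

*Proof.* We split the sum of $D_k-pG_k$ over $k<\min\{\tau,K_1\}$ into three parts.

- The variables $\mathbf 1_{\{k\text{ regular}\}}(D_k-\mathbb E[D_k\mid\mathcal G_k])$ are martingale differences bounded by $4\ell$. Their sum has $L^2$ norm at most $4\ell\sqrt{K_1}$.
- By Lemma 3.5, what remains at each good time has $L^1$ norm at most $Cp/\ell$.
- At the other times we use $|D_k|,|G_k|\le2\|T_k\|_\infty$. The times $k<3\ell$ contribute $O(\ell)$ in total. On $\Omega_0$, each later time contributes at most $Ce^{-c\ell^2}$, by (3.9) and the Cauchy–Schwarz inequality.

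Consequently,

$$\mathbb E\Big[\mathbf 1_{\Omega_0}\Big|\sum_{k<\min\{\tau,K_1\}}(D_k-pG_k)\Big|\Big]\le\frac{CpM}{\ell}.$$

By Markov's inequality, the sum is at most $pM\ell^{-1/2}$ in absolute value with probability $1-o(1)$. Now (3.7), Lemma 3.1(2) and Lemma 3.3 give

$$t(Z_\tau)\ge\theta\big(p\tau\,\mathbb EG_0-2d^{0.9}-pM\ell^{-1/2}\big)\ge cpM.\qquad∎$$

**Remark 3.7.** Before time $\tau$, the particles visit only a region where $|\nabla f-\varepsilon e|\le2\varepsilon/\ell$ almost everywhere. Yet the value of every particle rises from at most $\ell^6+\log d$ to at least $c\ell^{-45}d$. Thus, with finitely many particles, (CF) need not be a descent method even for an almost linear objective.

### 3.3. Approach to the global minimizer

**Theorem 3.8.** *With probability $1-o(1)$, there is $k\le CR$ such that, for every $j$,*

$$|X^j_k-x^*|\le CR/\ell,\qquad f(X^j_k)\le-R+CR/\ell.$$

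*Proof.* Work on $\Omega_0$ and on the events of Lemma 3.3 and Theorem 3.6. Each step changes $t(Z_k)$ by at most $\log d$. Hence $t(Z_{\tau'})\ge cpM$, and also $|Z_{\tau'}|\le3\rho$.

Let $\tau''$ be the first time $k\ge\tau'$ at which some particle lies outside $\mathcal D$, or $K$ if that is smaller. For $\tau'\le k<\tau''$, Lemma 2.1(2) and Lemma 3.3 give $w_k=S(\alpha T_k)$. By (3.1) and Lemma 3.1, for $\tau'\le k\le\tau''$ and all $j$,

$$t(X^j_k)\ge c(pM+k-\tau'),\qquad |(X^j_k)^\perp|^2\le Cd(M+k-\tau').\tag{3.11}$$

Since $t\le R$ on $\mathcal D\cup B_{2\rho}$, we have $t(X^j_{\tau''})\le R+C\sqrt d$. Thus $\tau''\le CR<K$, and some particle $x$ is outside $\mathcal D$ at time $\tau''$.

For this particle $t(x)(R-t(x))<|x^\perp|^2$. By (3.11),

$$R-t(x)\le Cd/p=CR/\ell,\qquad |x^\perp|^2\le CdR=CR^2\ell^{-5}.$$

Therefore $|x-x^*|\le CR/\ell$. The other particles are within $C\sqrt d$ of $x$. The bound on the values follows because $f\le f_1$ and $f_1$ is $C$-Lipschitz within distance $R/2$ of $x^*$. ∎

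## 4. The Consensus Hopping Scheme and Monotone Evolution Strategies

In this section the marks are arbitrary and fixed, and all constants are absolute. The first lemma says that monotone selection cannot increase a Gaussian exponential moment.

**Lemma 4.1.** *Let $W$ be a monotone selection rule, $w=(W_1,\dots,W_n)$, and $\gamma\sim\mathcal N(0,I_n)$. For every $a\ge0$,*

$$\mathbb E\exp\Big(a\langle w(\gamma),\gamma\rangle-\frac{a^2}2|w(\gamma)|^2\Big)\le1.$$

*Proof.* Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$, and put $\Phi(v)=v-aw(v)$. The expectation equals $\int\varphi(\Phi(v))\,dv$.

Given $v,v'$, let $A=\{i:v_i>v'_i\}$. The function $\sum_{i\in A}W_i$ is nondecreasing in every coordinate outside $A$. It equals one minus the sum of the other weights, so it is nonincreasing in every coordinate in $A$. Its value at $v$ is therefore at most its value at $v'$, and

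$$\sum_{i\in A}\big(\Phi_i(v)-\Phi_i(v')\big)\ge\sum_{i\in A}(v_i-v'_i).$$

Interchanging $v$ and $v'$ and adding gives $\|\Phi(v)-\Phi(v')\|_1\ge\|v-v'\|_1$.

Thus $\Phi$ is injective, and its inverse is $1$-Lipschitz for $\|\cdot\|_1$ on the image of $\Phi$. Lebesgue measure is a constant multiple of the $n$-dimensional Hausdorff measure for this norm. Hence $\operatorname{vol}(\Phi^{-1}(B))\le\operatorname{vol}(B)$ for every Borel set $B$. Applying this to the superlevel sets of $\varphi$ gives $\int\varphi\circ\Phi\le\int\varphi=1$. ∎

For $\beta>0$ define

$$V_\beta(x)=\exp\Big(\beta t(x)-\frac{8\beta^2|x^\perp|^2}{d}\Big).$$

**Lemma 4.2.** *Consider one generation with parent $m$, step size $h>0$, offspring $x_1,\dots,x_n$ and new parent $m'$, in which a monotone selection rule is applied to the values of $f_0$. There is an event $\mathcal A$ with $\mathbb P(\mathcal A^c)\le Cne^{-cd}$, on which $|m'-m|\le3h\sqrt d$, such that*

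$$\mathbb E[V_\beta(x);\mathcal A]\le V_\beta(m)+1\qquad\text{for each }x\in\{m',x_1,\dots,x_n\},$$

*whenever*

$$\beta|m^\perp|\le d/64\qquad\text{or}\qquad t(m)\le|m^\perp|/8.\tag{4.1}$$

*Proof.* Write $x_i=m+h\xi_i$, and $m^\perp=|m^\perp|u$ with a unit vector $u\perp e$. Let $P$ be the orthogonal projection onto $\operatorname{span}\{e,u\}$, and let $P'=I-P$. Let $w=(w_1,\dots,w_n)$ be the offspring weights, so that $m'=m+h\sum_iw_i\xi_i$.

**Step 1: the event.** Let $\mathcal A$ be the event that

$$|P\xi_i|\le\sqrt d/16,\qquad \sqrt d/2\le|P'\xi_i|\le2\sqrt d\qquad\text{for all }i,\tag{4.2}$$

and

$$\Big|\sum_iw_iP'\xi_i\Big|^2\ge d|w|^2/8.\tag{4.3}$$

Condition (4.2) fails with probability at most $Cne^{-cd}$, and it implies the bound on $|m'-m|$.

The value $f_0(x)$ depends only on $t(x)$ and $|x|$. So the weights are determined by the vectors $P\xi_i$ and the lengths $|P'\xi_i|$. Given these, the directions of the $P'\xi_i$ are independent and uniform. By Lemma 6.1 in the Appendix, the probability that (4.2) holds and (4.3) fails is at most $2e^{-(d-2)/48}$.

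**Step 2: monotonicity.** If $t(m)\le-h\sqrt d/16$, then on $\mathcal A$ the offspring and $m'$ all have $t\le0$. In that case $V_\beta\le1$ at these points and we are done.

Otherwise, every point $x=m+h\xi$ with $\xi$ as in (4.2) satisfies

$$t(x)\ge-h\sqrt d/8\ge-|x|/4.$$

Let $\nu=e-\mu u$ with $0\le\mu\le1/4$. At such points the derivative of $2|x|+t(x)$ along $\nu$ is

$$1+2\langle x,\nu\rangle/|x|\ge1-2(1/4+\mu)\ge0.$$

By Lemma 2.1(1), the sum of the first two terms of $f_0$ also increases along $\nu$. Thus $f_0$ is nondecreasing on every segment in direction $\nu$ that consists of such points.

Put $\gamma_i=\langle\xi_i,\nu\rangle/|\nu|$, and condition on the components of all $\xi_i$ orthogonal to $\nu$. Condition (4.2) then restricts each $\gamma_i$ to a compact interval. If one of these intervals is empty, the conditional contribution of $\mathcal A$ is zero.

Otherwise $f_0(x_i)$ is a nondecreasing function of $\gamma_i$ on its interval, and we extend it by its endpoint values. Composing $W$ with these extensions gives a monotone selection rule in the variable $\gamma$. It agrees with the true weights on $\mathcal A$. Since $|\nu|^2\le2$, Lemma 4.1 with $a=\beta h|\nu|$ yields

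$$\mathbb E\big[\exp\big(\beta\langle m'-m,\nu\rangle-\beta^2h^2|w|^2\big);\mathcal A\big]\le1.\tag{4.4}$$

**Step 3: the drift bound.** By (4.3), $|(m')^\perp|^2\ge\langle m',u\rangle^2+h^2d|w|^2/8$. Also $-8\beta^2s^2/d\le-\beta\mu s+\mu^2d/32$ for every real $s$. Taking $s=\langle m',u\rangle$ and using (4.4), we obtain

$$\mathbb E[V_\beta(m');\mathcal A]\le\exp\big(\beta t(m)-\beta\mu|m^\perp|+\mu^2d/32\big).$$

If $\beta|m^\perp|\le d/64$, choose $\mu=16\beta|m^\perp|/d$. The right-hand side is then $V_\beta(m)$. Otherwise choose $\mu=1/4$. By (4.1), the exponent is then at most $-\beta|m^\perp|/8+d/512\le0$.

For an offspring $x_i$, repeat Steps 2 and 3 with the constant rule $W_i\equiv1$. For this rule (4.3) follows from (4.2). ∎

**Theorem 4.3.** *For every choice of the marks and every monotone isotropic strategy run on $f$, the probability that one of the first $Q=\lfloor\exp(\ell^{-45}d)\rfloor$ offspring lies in $\mathcal T$ is at most $\exp(-\ell^{-45}d)$.*

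*Proof.* By Lemma 2.1(3), we may give the selection rules the values of $f_0$ instead of those of $f$. This changes nothing until an offspring falls in $\mathcal T$. After truncating the generation in which the budget runs out, and adding trivial generations, it suffices to treat $Q$ generations with at most $Q$ offspring each.

Set

$$\beta_0=\frac{d}{64R},\qquad \Lambda=2^{-10}\ell^{-44}d,\qquad \mathcal B=\{2^{-j}\beta_0:0\le j\le5d\}.$$

For $x\in\mathcal T$,

$$\log V_{\beta_0}(x)\ge\beta_0|x|^2\Big(\frac1{4R}-\frac1{8R}\Big)\ge\frac{\beta_0\rho^2}{16R}=\Lambda.\tag{4.5}$$

Call $m$ *low* if $V_\beta(m)<e^\Lambda$ for all $\beta\in\mathcal B$. We claim that a low point with $|m|\le e^{3d}$ satisfies (4.1) for all $\beta\in\mathcal B$.

Suppose that $\beta|m^\perp|>d/64$ for some $\beta\in\mathcal B$. The smallest element of $\mathcal B$ is below $e^{-3d}$, so some $\beta'\in\mathcal B$ has $d/256<\beta'|m^\perp|\le d/128$. Then

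$$t(m)<\frac{\Lambda}{\beta'}+\frac{8\beta'|m^\perp|^2}{d}\le\Big(\frac{256\Lambda}{d}+\frac1{16}\Big)|m^\perp|\le\frac{|m^\perp|}8,$$

which proves the claim.

Let $\mathcal A_k$ be the event of Lemma 4.2 in generation $k$. Let $\Gamma_k$ be the event that, for all $j<k$, the parent $m_j$ is low and $\mathcal A_j$ holds. On $\Gamma_k$ we have $|m_k|\le3Qe^d\sqrt d\le e^{3d}$. This is the only use of the bound on the step sizes.

Since $V_\beta(0)=1$, induction with Lemma 4.2 gives

$$\mathbb E[V_\beta(m_k);\Gamma_k]\le k+1\qquad(\beta\in\mathcal B).$$

Markov's inequality, Lemma 4.2 and (4.5) now give, for every $k<Q$,

$$
\begin{aligned}
\mathbb P(\Gamma_k,\ m_k\text{ not low})&\le(5d+1)(k+1)e^{-\Lambda},\\
\mathbb P(\mathcal A_k^c)&\le CQe^{-cd},\\
\mathbb P(\Gamma_{k+1},\ \text{some offspring of generation }k\text{ lies in }\mathcal T)&\le Q(k+2)e^{-\Lambda}.
\end{aligned}
$$

The sum of these bounds over $k<Q$ is at most $CdQ^3e^{-\Lambda}\le\exp(-\ell^{-45}d)$. ∎

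*Proof of Theorem 1.2.* Fix $\ell$ so large that $\varepsilon\le\eta$ and that, in Theorem 3.8, both $C/\ell$ and the failure probability are at most $\eta$ for all $d\ge\exp(\ell)$. By Fubini's theorem, for each such $d$ some choice of the marks has conditional failure probability at most $\eta$. Fix that choice.

Part 1 follows because $|x^*|=R=\ell^5d$. Part 2 follows from Theorem 4.3 and Lemma 2.1(3), with $c=\ell^{-45}$. The remaining properties of $f$ are in Lemma 2.1(4). ∎

**Remark 4.4.** The lower bound has the optimal exponential order. A sample from $\mathcal N(0,R^2I_d/d)$ falls within distance $\eta R$ of $x^*$ with probability at least $(2\eta e^{-2}/\sqrt{2\pi})^d$. To see this, integrate the density over the inscribed cube, on which $|x|\le2R$. So one generation of Consensus Hopping with $(C/\eta)^d$ samples evaluates such a point with high probability.

## 5. Conclusion and outlook

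The mean-field comparison between Consensus Freezing and Consensus Hopping cannot be extended, under A1 and A2, to a comparison of evaluation costs with subexponential overhead. For every fixed $\omega\in(0,1)$, even two particles can solve in $O(d)$ evaluations a problem on which all monotone isotropic strategies need $e^{\Theta(d)}$. The uphill drift is useful here because of where the global minimizer is placed. It also shows that a dimension-free descent principle for (CF) needs more than closeness of the gradient to a constant.

Three questions remain open. Our mechanism uses the finite jump of the radii in one step, so it does not settle the continuous-time $\delta$-CBO equation. It also uses weak selection on the slope, so it does not cover $\alpha=\infty$. Finally, it would be interesting to know whether such a separation holds against covariance-adapting methods such as CMA-ES.

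## 6. Appendix

*Proof of Lemma 3.1.* The pairs $(T^j_0,U^j_0)$ are independent centered Gaussian vectors. They satisfy $\operatorname{Cov}(T^j_0,U^j_0)\ge\sigma^2\omega^2$ and $\operatorname{Var}U^j_0\le\sigma^2/\theta^2$. Gaussian integration by parts gives

$$\mathbb EG_0=\kappa\sum_j\operatorname{Cov}(T^j_0,U^j_0)\,\mathbb E\big[S(\kappa U_0)_j\big(1-S(\kappa U_0)_j\big)\big].$$

This is at least $c$, because $N\ge2$ and $\|U_0\|_\infty\le C$ with probability at least $1/2$. The same argument applies to $H_0$.

Statement (1) follows from chi-square and Gaussian tail bounds and a union bound, since $K\le d(\log d)^6$.

For (2), the transition operator of the chain $(T_k)$ multiplies Hermite polynomials of degree $q$ by $\omega^q$. It therefore has norm $\omega$ on mean-zero functions in $L^2$. Each $F_k$ is a function of $T_{k-\ell},\dots,T_k$ with $|F_k|\le2\|T_k\|_\infty$. Hence

$$|\operatorname{Cov}(F_k,F_m)|\le C\omega^{(|k-m|-\ell)_+},$$

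and all partial sums up to time $K$ have variance at most $C\ell K$.

Apply Chebyshev's inequality with threshold $d^{0.9}/4$ to the centered partial sums at multiples of $\lceil d^{0.8}\rceil$. The total failure probability is at most $C\ell^{13}d^{-0.6}$. By (1), the sums change by at most $Cd^{0.8}\log d$ between these times. This proves (2).

For (3), condition on $(T_k)_k$. The sum is then a centered isotropic Gaussian vector in $e^\perp$, with coordinate variance at most $\sigma^2\sum_{k,m\in I}\omega^{|k-m|}\le C|I|$. A chi-square bound and a union bound over $I$ finish the proof. ∎

**Lemma 6.1.** *Let $u_1,\dots,u_n$ be independent uniform unit vectors in $\mathbb R^q$, and let $a\in\mathbb R^n$. Then*

$$\mathbb P\Big(\Big|\sum_ia_iu_i\Big|^2<|a|^2/2\Big)\le2e^{-q/48}.$$

*Proof.* We may assume $|a|=1$. Put $s_j=\sum_{i\le j}a_iu_i$. The sequence $|s_j|^2-\sum_{i\le j}a_i^2$ is a martingale with increments $2a_j\langle s_{j-1},u_j\rangle$. Stop it when its absolute value first reaches $1/2$. Before then, $|s_j|^2\le3/2$.

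Since $\mathbb E\exp\langle v,u_j\rangle\le\exp(|v|^2/(2q))$, the stopped increments are conditionally sub-Gaussian with variance parameters $6a_j^2/q$. These sum to $6/q$, and Azuma's inequality gives the claim. ∎
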